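# The Cost of Relaxing Monotonicity in Derivative-Free Methods for Operator Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many function evaluations are needed to solve an operator equation when monotonicity is relaxed by a small angle. The operator $F:\mathbb R^n\to\mathbb R^n$ is 1-Lipschitz, has a zero in the unit ball, and satisfies $(F(x)-F(y))^T(x-y)\ge-\eta\|F(x)-F(y)\|\,\|x-y\|$. A point with $\|F(x)\|\le\varepsilon$ is sought. Let $\eta=\varepsilon^\alpha$, where $\alpha>0$ is fixed and $1/(2\alpha)$ is not an integer, and let $k=\lceil 1/(2\alpha)\rceil$. For $n\ge k$ and $\varepsilon$ below a fixed inverse power of $2n$, a deterministic algorithm solves the unconstrained problem with $O((n\log(1/\varepsilon))^k)$ evaluations, and every randomized algorithm needs $\Omega((n\log(1/\varepsilon)/\log 2n)^k)$. Moreover, for every fixed $\eta>0$, at least $2^n$ evaluations are needed at an accuracy of $O(n\log n)$ digits. Finally, with a convex constraint, the worst-case cost is shown to pass from linear to exponential in $n$ when $\varepsilon$ is of the order of $\eta$.

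## 1. Introduction

We consider the problem

$$F(x)=0,\qquad x\in\mathcal C,\tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is Lipschitz continuous and accessible only through its values, and $\mathcal C\subseteq\mathbb R^n$ is closed and convex.

Many derivative-free methods for (1) combine a conjugate gradient-type direction with the hyperplane projection of Solodov and Svaiter [1]. Li and Zheng [2] analysed two scaled three-term methods for uniformly monotone operators. Abubakar et al. [3] modified their directions and obtained convergence for monotone operators. The modified directions are descent and bounded even without monotonicity, which is needed only to separate an iterate from the solutions. This raises the question of how much further the assumption can be weakened, and at what cost.

For monotone operators, the same separating hyperplanes can be used in cutting-plane methods, whose cost is polynomial in $n$ and $\log(1/\varepsilon)$ [4–6]. Anagnostides et al. [7] extended polynomial solvability to the Minty condition and to a range of the weak Minty condition of [8]. Related relaxations, with a restricted amount of nonmonotonicity, are treated in [9]. For general Lipschitz maps, Hirsch, Papadimitriou, and Vavasis [10] proved an exponential lower bound. Diakonikolas [11] studied mildly expansive maps and identified an error level, proportional to the excess of the Lipschitz constant over one, below which the cost becomes exponential.

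In this work, we allow the angle between $F(x)-F(y)$ and $x-y$ to exceed a right angle by $\arcsin\eta$. For $\mathcal C=\mathbb R^n$, a single cutting-plane procedure then reaches residuals of order $\eta^2$; this case is essentially covered by the ideas in [7–9]. We determine what happens below that level. The cost does not become exponential at once. Instead, *each further factor $\eta^2$ in the accuracy costs a further factor $n\log(1/\varepsilon)$*, in the following sense. Let $F$ be 1-Lipschitz with a zero in the unit ball.

1. If $4(8\eta^2)^k\le\varepsilon\le2^{-k}$, then $2(100\,n\ln(1/\varepsilon))^k$ evaluations suffice for the unconstrained problem (Theorem 1).
2. If $k\le n$ is fixed and $\varepsilon$ is below $\eta^{2(k-1)}$ by a fixed power of $\varepsilon$, this is optimal up to a factor $O((\log 2n)^k)$, even for randomized algorithms, once $\varepsilon$ is below a fixed inverse power of $2n$ (Theorems 2 and 3).
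3. For no fixed $\eta>0$ is there an algorithm whose cost is polynomial in $n$ and $\log(1/\varepsilon)$ (Corollary 1).
4. With a convex constraint, the worst-case cost is already exponential in $n$ when $\varepsilon\le\eta/8$ (Theorem 4).

We are not aware of earlier bounds of this kind for $k\ge2$. Several ingredients are borrowed. Continuation in the resolvent parameter goes back to Minty [12]. Cutting-plane procedures were nested, in order to save memory, by Blanchard, Zhang, and Jaillet [13]. Hard instances that force a subproblem to be solved repeatedly appear in [14, 15].

*Notations.* The symbols $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_\infty$ denote the Euclidean, sum, and maximum norms. $B(c,R)$ is a closed Euclidean ball, $P_{\mathcal C}$ is the projection onto $\mathcal C$, $e_i$ is a coordinate vector, and $t_+=\max\{t,0\}$. For two points $x,x'$, we write $\Delta x=x-x'$, $\Delta F=F(x)-F(x')$, and similarly for other maps.

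## 2. Motivation and Algorithm

We work under the following assumptions.

**Assumption 1.** The set $\mathcal C$ is closed and convex, and contains a zero $\bar x$ of $F$ with $\|\bar x\|\le1$.

**Assumption 2.** The operator $F$ is *$\eta$-monotone* for some $0\le\eta<1$, that is, for all $x,x'\in\mathbb R^n$,

$$\Delta F^T\Delta x\ge-\eta\|\Delta F\|\,\|\Delta x\|.\tag{2}$$

**Assumption 3.** The operator $F$ is 1-Lipschitz continuous on $\mathbb R^n$.

The constants 1 are a normalization. For a Lipschitz constant $L$ and a distance bound $R$, replace $\varepsilon$ by $\varepsilon/(LR)$. Except in Theorem 4 and Remark 4, we take $\mathcal C=\mathbb R^n$.

**Remark 1.** The case $\eta=0$ is monotonicity. In general, (2) says that the scaled relative graph [16] of $F$ lies in a sector of half-angle $\pi/2+\arcsin\eta$. The class contains every monotone equation written in slightly curved coordinates. Indeed, let $F=\Psi\circ G\circ\Phi$, where $G$ is monotone and $\Psi-I$ and $\Phi-I$ have Lipschitz constants $a$ and $b$ with $a+b<1$. The outer maps turn differences by angles at most $\arcsin a$ and $\arcsin b$, so $F$ is $(a+b)$-monotone.

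An algorithm may evaluate $F$ exactly at any adaptively chosen points and perform arbitrary measurable computations. It knows $n,\eta,\varepsilon$, and $\mathcal C$, and must return $x\in\mathcal C$ with $\|F(x)\|\le\varepsilon$. For $\mathcal C=\mathbb R^n$, let $N_{\rm det}(n,\eta,\varepsilon)$ be the least number of evaluations with which a deterministic algorithm succeeds on all operators satisfying Assumptions 1–3. Define $N_{\rm ran}\le N_{\rm det}$ likewise for randomized algorithms that succeed with probability at least $1/2$ on each operator.

The projection method uses a trial point $z$ and the inequality $F(z)^T(z-\bar x)\ge0$. Under (2), this inequality has an error proportional to $\|z-\bar x\|$, so the hyperplane may cut off the solution when $F(z)$ is small. We therefore apply cuts only to regularized equations. For $\lambda>0$, let $J_\lambda(y)$ be the solution $x$ of

$$F(x)+\lambda(x-y)=0.\tag{3}$$

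Lemma 1 shows that it exists and is unique. We will see that $J_{q\lambda}(y)$ is the fixed point of a contraction built from $J_\lambda$ whenever $\eta^2\le q<1$. Cuts are valid for contractions, so $\lambda$ can be reduced by a factor of order $\eta^2$ with one cutting-plane procedure. The algorithm nests $k$ such procedures.

**Algorithm 1 (nested cuts).**

**Input.** Choose $k\ge1$ and $\varepsilon>0$. Set

$$q=(\varepsilon/4)^{1/k},\qquad \gamma=q^2/1300,\qquad \delta_j=\frac\varepsilon4\Big(\frac{\gamma^2}{16}\Big)^{k-j}\quad(0\le j\le k).$$

Return $\mathrm{NC}_k(0)$, where the procedure $\mathrm{NC}_j(y)$ is as follows.

**Step 1.** Set $K=B(0,2\|y\|+4)$.

**Step 2.** Let $x$ be the center of gravity of $K$.

**Step 3.** If $j>1$, compute $u=\mathrm{NC}_{j-1}(qy+(1-q)x)$. If $j=1$, put $G(v)=F(v)+q(v-y)$ and compute

$$z=x-\tfrac14G(x),\qquad u=x-\tfrac1{12}G(z).\tag{4}$$

**Step 4.** If $\|u-x\|\le\gamma\delta_j/2$, return $x$.

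**Step 5.** Replace $K$ by $\{v\in K:(u-x)^T(v-x)\ge0\}$ and go to Step 2.

## 3. Theoretical Results

In this section, we bound the cost of Algorithm 1. The first lemma concerns the regularized equation.

**Lemma 1.** *Suppose Assumptions 2 and 3 hold, and let $\lambda>0$. Then*

$$\|\Delta F+\lambda\Delta x\|\ge\lambda\sqrt{1-\eta^2}\,\|\Delta x\|.\tag{5}$$

*Consequently, $J_\lambda$ is well defined and $(1-\eta^2)^{-1/2}$-Lipschitz. If Assumption 1 also holds and $\eta\le1/2$, then $\|J_\lambda(y)\|\le2\|y\|+3$.*

*Proof.* By (2),

$$\|\Delta F+\lambda\Delta x\|^2\ge(\|\Delta F\|-\eta\lambda\|\Delta x\|)^2+(1-\eta^2)\lambda^2\|\Delta x\|^2,$$

which gives (5). Thus, the continuous map $F+\lambda I$ is injective and has closed range. Its range is open by invariance of domain, so it is onto. The Lipschitz bound is (5) again. Finally, $J_\lambda(\bar x)=\bar x$, so $\|J_\lambda(y)-\bar x\|\le2\|y-\bar x\|$. □

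The next lemma identifies the contraction used at each level.

**Lemma 2.** *Suppose Assumptions 2 and 3 hold and $8\eta^2\le q\le1/2$. Fix $y$ and $j\ge1$, and put $p=J_{q^j}(y)$. Let $T(x)$ be the point $u$ in (4) if $j=1$, and let $T(x)=J_{q^{j-1}}(qy+(1-q)x)$ if $j>1$. Then*

$$\|T(x)-p\|\le(1-\gamma)\|x-p\|\quad\text{for all }x.\tag{6}$$

*Proof.* For $j>1$, substitution in (3) gives $T(p)=p$. By Lemma 1, the Lipschitz constant of $T$ is at most

$$(1-q)(1-\eta^2)^{-1/2}\le\sqrt{1-q}\le1-\gamma.$$

Now let $j=1$ and $g=G(z)$. Since $G$ is 2-Lipschitz, $\|g-G(x)\|\le\|G(x)\|/2$. Hence,

$$\|g\|\ge\tfrac12\|G(x)\|,\qquad g^T(x-z)=\tfrac14g^TG(x)\ge\tfrac18\|g\|^2.\tag{7}$$

Put $v=z-p$, so that $g=F(z)-F(p)+qv$. Using (2) and $\eta\le1/4$, we have

$$g^Tv\ge q\|v\|^2-\eta(\|g\|+q\|v\|)\|v\|\ge\tfrac34q\|v\|^2-\eta\|g\|\,\|v\|\ge-\frac{\eta^2}{3q}\|g\|^2\ge-\tfrac1{24}\|g\|^2.$$

Together with (7), this gives $g^T(x-p)\ge\|g\|^2/12$. Therefore,

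$$\|T(x)-p\|^2\le\|x-p\|^2-\|g\|^2/144.$$

By (5) and (7), $\|g\|^2\ge\frac{15}{64}q^2\|x-p\|^2$. Thus, $\|T(x)-p\|^2\le(1-2\gamma)\|x-p\|^2$, and (6) follows. □

Grünbaum's theorem [17] states that a hyperplane through the center of gravity of a convex body leaves at most the fraction $1-1/e$ of its volume on either side. Comparing volumes gives the following standard fact.

**Lemma 3 (see [4, 17]).** *Starting from a ball of radius $R$ in $\mathbb R^n$, suppose that successive cuts through the center of gravity all retain one fixed ball of radius $\rho$. Then there are at most $2.2\,n\ln(R/\rho)$ cuts.*

We can now prove the upper bound.

**Theorem 1.** *Suppose Assumptions 1–3 hold with $\mathcal C=\mathbb R^n$. If $k\ge1$ is an integer and*

$$4(8\eta^2)^k\le\varepsilon\le2^{-k},\tag{8}$$

*then Algorithm 1 returns $x$ with $\|F(x)\|\le\varepsilon$ after at most $2(100\,n\ln(1/\varepsilon))^k$ evaluations.*

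*Proof.* Condition (8) gives $8\eta^2\le q\le1/2$. We show by induction on $j$ that $\mathrm{NC}_j(y)$ terminates and returns a point within $\delta_j$ of $p=J_{q^j}(y)$. In Step 3, we have

$$\|u-T(x)\|\le\delta_{j-1}=\gamma^2\delta_j/16,$$

by the induction hypothesis if $j>1$, and trivially if $j=1$.

If the test in Step 4 succeeds, then (6) gives

$$\gamma\|x-p\|\le\|x-T(x)\|\le\gamma\delta_j/2+\delta_{j-1}\le\gamma\delta_j,$$

as required. If it fails, then $2\|x-p\|\ge\|x-T(x)\|\ge\gamma\delta_j/4$. Hence, $\delta_{j-1}\le\gamma\|x-p\|/2$, and

$$\|u-p\|\le(1-\gamma)\|x-p\|+\delta_{j-1}\le\|x-p\|-\delta_{j-1}.$$

Every point of $B(p,\delta_{j-1}/2)$ is therefore at least as close to $u$ as to $x$, and survives Step 5. By Lemma 1, this ball lies in the initial set $K$. Termination follows from Lemma 3.

It remains to count the passes. The argument $y'$ of a recursive call satisfies $\|y'\|\le2\|y\|+4$. Thus, every initial radius is at most $2^{k+2}\le4/\varepsilon$. Also,

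$$\delta_{j-1}\ge\delta_0=(\varepsilon/4)^5(16\cdot1300^2)^{-k}\ge(\varepsilon/4)^5\,2^{-25k}\ge\varepsilon^{40}.$$

The ratio of the radii in Lemma 3 is at most $\varepsilon^{-44}$, so each call makes at most $100\,n\ln(1/\varepsilon)$ passes. A pass at level 1 uses two evaluations, which gives the stated count.

Finally, $p=J_{\varepsilon/4}(0)$ satisfies $\|F(p)\|=\varepsilon\|p\|/4\le3\varepsilon/4$, and the output is within $\delta_k=\varepsilon/4$ of $p$. □

**Remark 2.** The center of gravity is used for its simple analysis and is expensive to compute. The proof needs only cuts that retain a small ball, so the ellipsoid method or Vaidya's method [18] can be used instead when arithmetic cost matters.

## 4. Worst-Case Examples on Nearly Monotone Operator Equations

This section shows that the nesting in Algorithm 1 cannot be avoided. The examples have $k$ blocks. The residual of a block is zero until all earlier blocks have been solved. On the other hand, moving a block displaces the solutions of the earlier ones unpredictably. Each of these two couplings uses one factor of $\eta$.

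**Theorem 2.** *Let $0<\eta<1$, let $1\le k\le n$ and $\ell\ge2$ be integers, and put $d=\lfloor n/k\rfloor$. If*

$$\varepsilon\le\eta^{2(k-1)}\big[n^5(32d)^{6\ell}\big]^{-k},\tag{9}$$

*then $N_{\rm ran}(n,\eta,\varepsilon)\ge(d\ell)^k$.*

### 4.1. The operators

We define the operators on $\mathbb R^{kd}$. Adding $n-kd$ unused variables and zero equations preserves Assumptions 1–3.

Write $x=(x_1,\dots,x_k)$ with $x_j\in\mathbb R^d$. The vector $c_j=(x_{j+1},\dots,x_k)$ is called the *context* of block $j$; for $j=k$, the space of contexts is a single point. Set

$$m=d\ell,\qquad \Lambda=22m(32d)^{4\ell},\qquad \zeta=\frac{\eta}{3n}.$$

Starting from $a_k=1/n$ and $b_k=1$, define lengths downward in $j$ by

$$s_j=\frac{a_j}{20n\Lambda},\qquad b_{j-1}=\frac{s_j}{18m},\qquad a_{j-1}=\frac{\zeta b_{j-1}}{n}.\tag{10}$$

Starting from $w_1=s_1/2$, define weights upward in $j$ by

$$\theta_j=\frac{w_j}{2n},\qquad w_{j+1}=\zeta\theta_j.\tag{11}$$

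In particular, $s_j\le b_j$, $w_j/s_j\le1/2$, and $\theta_{j+1}\le\theta_j/2$. Direct multiplication gives

$$\theta_k=\frac1{80n^3\Lambda}\Big(\frac{\eta^2}{6480\,mn^5\Lambda}\Big)^{k-1}>\eta^{2(k-1)}\big[n^5(32d)^{6\ell}\big]^{-k}\ge\varepsilon,\tag{12}$$

where we used $142560\,d^2\ell^2\le(32d)^{2\ell}$ for $\ell\ge2$.

For $1\le j\le k$, $1\le i\le d$, and each node $\nu\in\mathbb Z^{(k-j)d}$, let $\xi_{j,i}(\nu)$ be an independent uniform random variable on $[0,1]$. Define the map $h_j$ with values in $\mathbb R^d$ by

$$h_{j,i}(c)=a_j\int_0^1\xi_{j,i}\big(\lfloor c/b_j+t\mathbf 1\rfloor\big)\,dt,\tag{13}$$

where $\mathbf 1$ is the vector of ones and the floor is taken coordinatewise. Thus, $h_k$ is a constant vector.

The integral in (13) is a convex combination of the values at no more than $n$ nodes, all within maximum-norm distance 1 of $c/b_j$. One of the weights is at least $1/n$. Hence, for fixed $c$,

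$$h_{j,i}(c)\text{ has a probability density bounded by }n/a_j.\tag{14}$$

The integrands for $c$ and $c'$ differ on a set of measure at most $\|c-c'\|_1/b_j$. By (10), it follows that

$$\|\Delta h_j\|\le\zeta\|\Delta c_j\|,\qquad \|\Delta h_j\|_\infty\le\zeta\|\Delta c_j\|_\infty.\tag{15}$$

Let $\Pi$ be the Euclidean projection onto $\{u\in\mathbb R^d:\|u\|_1\le1\}$. Put

$$r_j(x)=x_j-h_j(c_j),\qquad g_j(x)=\Pi(r_j(x)/s_j).$$

The blocks of $F=(F_1,\dots,F_k)$ are defined successively by

$$F_j=w_j\chi_jg_j,\qquad \chi_1=1,\qquad \chi_{j+1}=\Big(1-\frac{\|(F_1,\dots,F_j)\|}{\theta_j}\Big)_+.\tag{16}$$

**Lemma 4.** *For all values of the variables $\xi$, the operator (16) satisfies Assumptions 1–3.*

*Proof.* Choosing $\bar x_j=h_j(\bar c_j)$ for $j=k,k-1,\dots,1$ gives a zero with all coordinates in $[0,1/n]$.

For two points $x,x'$, write

$$\Delta F_j=w_j\chi_j(x)\Delta g_j+E_j,\qquad E_j=w_j\,\Delta\chi_j\,g_j(x').$$

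Since $\|g_j\|\le1$, (11) and (16) give $\|E_j\|\le\zeta\|\Delta F\|$. Collect the blocks into vectors $E$, $h$, and $r=x-h$. Using (15) and $\zeta\sqrt k\le\eta/3$, we obtain

$$\|E\|\le\tfrac\eta3\|\Delta F\|,\qquad \|\Delta h\|\le\tfrac\eta3\|\Delta x\|,\qquad \|\Delta r\|\le\tfrac43\|\Delta x\|.$$

The projection $\Pi$ is monotone, so $\Delta g_j^T\Delta r_j\ge0$. Therefore,

$$\Delta F^T\Delta x\ge E^T\Delta r+\Delta F^T\Delta h\ge-\tfrac79\eta\|\Delta F\|\,\|\Delta x\|.$$

It is also nonexpansive, and $w_j/s_j\le1/2$. Thus, $\|\Delta F\|\le\frac12\|\Delta r\|+\frac13\|\Delta F\|$, which gives $\|\Delta F\|\le\|\Delta x\|$. □

Call a point *$j$-visible* if $\chi_j>0$ there. Call it *$j$-solved* if it is $j$-visible and $\|r_j\|_\infty\le s_j$.

**Lemma 5.** *Every $(j+1)$-visible point is $j$-solved, and every point with $\|F(x)\|\le\varepsilon$ is $k$-solved. At a point that is not $j$-visible, $F_j=\dots=F_k=0$.*

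*Proof.* Suppose $\|(F_1,\dots,F_j)\|<\theta_j$. Then $\chi_j>1/2$, because either $j=1$ or $\theta_j\le\theta_{j-1}/2$. Hence, $\|g_j\|<2\theta_j/w_j=1/n$ and $\|g_j\|_1<1$. A projection lies in the interior only if it equals its argument, so $r_j=s_jg_j$, and the point is $j$-solved.

This proves the first statement and, by (12), the second. In particular, a point that is not $j$-visible is not visible at any later level, which proves the third. □

### 4.2. The cost of solving a block repeatedly

Fix a deterministic algorithm with a finite evaluation budget, and regard its output as one last query. In order of time, call a query *$j$-fresh* if it is $j$-visible and its vector $(x_j,c_j)$ is at maximum-norm distance greater than $s_j$ from that of every earlier $j$-fresh query.

Put $A_j=m^{k-j}$. Let $\mathcal E_j$ be the event that both of the following hold:

1. The run has at most $mA_j$ $j$-fresh queries.
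2. The run has $A_j$ $j$-solved queries whose contexts are at pairwise maximum-norm distances greater than $s_{j+1}$.

For $j=k$, the second condition simply asks for one $k$-solved query.

**Lemma 6.** *For every $j$, we have $\Pr(\mathcal E_j)\le8^{-mA_j}$.*

*Proof.* Condition on all the variables $\xi_{l,i}$ with $l\ne j$. We omit the index $j$ from $A,a,b,s,r,g,c,\xi$, and from the words visible, solved, and fresh. Visibility is now a known property of a point. By (16) and Lemma 5, the value of $F$ is known at every invisible point and is determined by $g$ at every visible point.

We will describe each run in $\mathcal E_j$ by a short code and show that any fixed code is unlikely to be correct.

*Step 1: the information in a fresh query.* The *parent* of a visible query is the earliest fresh query whose vector $(x_j,c_j)$ is within maximum-norm distance $s$ of its own. By (15), their vectors $r$ differ by at most $2s$ in the maximum norm.

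Number the fresh queries $t=1,2,\dots$. Write $r^t$ and $c^t$ for the values at query $t$, add a dummy coordinate $r^t_0=0$, and set

$$I_t=\{i\in\{0,\dots,d\}:|r_i^t|\ge\|r^t\|_\infty-5s\}.$$

Note that $0\in I_t$ implies $I_t=\{0,\dots,d\}$.

The projection has the form $\Pi(u)_i=\operatorname{sign}(u_i)(|u_i|-\tau)_+$ for a threshold $\tau\ge(\|u\|_\infty-1)_+$. Thus, replacing by zero any coordinates with $|u_i|<\|u\|_\infty-1$ leaves $\Pi(u)$ unchanged. At a query with parent $t$, every $i\notin I_t$ satisfies $|r_i|<\|r\|_\infty-s$. Consequently, at every such query:

- if $I_t=\{i\}$, then $g=\operatorname{sign}(r_i^t)e_i$;
- if $|I_t|\ge2$, then $g$ is unchanged when any coordinates of $r$ outside $I_t$ are replaced by zero.

Let $U_t$ be the set of nodes within maximum-norm distance 2 of $c^t/b$. Since $s\le b$, the values of $\xi_i$ on $U_t$ determine $r_i$ at every query with parent $t$.

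We classify the coordinates $i\in\{1,\dots,d\}$ recursively in $t$.

- The coordinate $i$ is *inherited* at $t$ if it was open at some $t'<t$ with $U_{t'}\cap U_t\ne\emptyset$.
- It is a *seed* at $t$ if it is not inherited, $i\in I_t$, and $|I_t|\ge2$.
- It is *open* at $t$ if it is inherited or a seed.

When $|I_t|\ge2$, choose a *pivot* $p_t\in I_t$ that is not a seed, if possible, and otherwise choose any member. The seeds other than the pivot are called *hits*. If the pivot is a seed, then all members of $I_t$ are seeds. Hence, at least half of the seeds are hits. Every hit $(t,i)$ satisfies

$$\big|\,|r_i^t|-|r^t_{p_t}|\,\big|\le5s.\tag{17}$$

*Step 2: a run in $\mathcal E_j$ has at least $dA/4$ hits.* The parent of a solved query has $\|r^t\|_\infty\le3s$. Thus, $I_t=\{0,\dots,d\}$, and all $d$ coordinates are open there. Following the inheritance of a coordinate backward gives a chain of distinct fresh queries ending in a seed. Consecutive contexts in this chain are within maximum-norm distance $4b$.

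If $j=k$, then $A=1$ and these chains supply $d$ seeds.

Let $j<k$. Around the contexts of the $A$ solved queries, take maximum-norm balls of radius $9mb=s_{j+1}/2$. They are disjoint. There are at most $mA$ fresh queries, so at least $A/2$ of the balls contain the contexts of at most $2m$ fresh queries each.

Consider such a ball and a chain starting at the parent of its solved query. The first $2m+1$ members, if they existed, would all lie within $s+8mb\le9mb$ of the center. The chain therefore has at most $2m$ members and ends inside the ball. Thus, each such ball contains a seed for each of the $d$ coordinates.

In both cases, there are at least $dA/2$ seeds and at least $dA/4$ hits.

*Step 3: replaying a code.* A *code* consists of a word of length $mA$ over the alphabet $\{\pm e_1,\dots,\pm e_d\}\cup\{0,\dots,d\}$ and a set

$$H\subseteq\{1,\dots,mA\}\times\{1,\dots,d\}.$$

The code of a run in $\mathcal E_j$ has as its $t$-th symbol the vector $\operatorname{sign}(r_i^t)e_i$ if $I_t=\{i\}$, and the pivot $p_t$ otherwise. The word is padded arbitrarily, and $H$ is the set of hits.

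Given any fixed code, define a *replay* of the algorithm that reads entries of $\xi$ only when instructed. It determines visibility, freshness, parents, and inherited coordinates from its own history, and it stops if more than $mA$ fresh queries occur. At the $t$-th fresh query, it proceeds as follows.

1. It reads $\xi_i$ on $U_t$ for every inherited coordinate $i$ and declares these coordinates open.
2. If the symbol is a pivot $p_t\ne0$, it reads $\xi_{p_t}$ on $U_t$ and declares $p_t$ open.
3. It processes the pairs $(t,i)\in H$ in increasing order of $i$. It fails if the symbol is not a pivot or if $i$ is already open at $t$. Otherwise, it reads $\xi_i$ on $U_t$, declares $i$ open, and fails unless (17) holds.

At a query with parent $t$, the replay takes $g$ to be the $t$-th symbol if that symbol is a vector. Otherwise, it computes $g=\Pi(r/s)$ with the coordinates that are not open at $t$ replaced by zero. It answers using (16). We say that the replay *passes* if it performs all $|H|$ tests (17) successfully.

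By Step 1 and induction on the queries, the replay of a run's own code reproduces that run and passes.

Now consider a fixed code. Just before a test $(t,i)$, the coordinate $i$ is not open at $t$, and in particular is not inherited. Therefore, no entry of $\xi_i$ on $U_t$ has been read. Conditional on the history of the replay, these entries are independent and uniform, whereas the query point and $r^t_{p_t}$ are known.

Condition (17) confines $h_{j,i}(c^t)$ to two intervals of length $10s$. By (14), its conditional probability is at most $20ns/a=1/\Lambda$. Hence, the replay passes with probability at most $\Lambda^{-|H|}$.

*Step 4: counting codes.* There are at most $(4d)^{mA}$ words. For $u\ge dA/4$, the number of sets $H$ of size $u$ is at most $(emAd/u)^u\le(11m)^u$. Since $11m/\Lambda=\frac12(32d)^{-4\ell}$ and $m=d\ell$, we conclude that

$$\Pr(\mathcal E_j)\le(4d)^{mA}\sum_{u\ge dA/4}2^{-u}(32d)^{-4\ell u}\le(4d)^{mA}(32d)^{-mA}=8^{-mA}.\qquad\square$$

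*Proof of Theorem 2.* Suppose the algorithm succeeds and none of the events $\mathcal E_j$ occurs. By Lemma 5, the output is $k$-solved. Hence, there are more than $m$ $k$-fresh queries.

Suppose there are more than $m^{k-j}$ $(j+1)$-fresh queries. By Lemma 5, they are $j$-solved. Their contexts $c_j=(x_{j+1},c_{j+1})$ are pairwise more than $s_{j+1}$ apart, by the definition of freshness. Since $\mathcal E_j$ does not occur, there are more than $m^{k-j+1}$ $j$-fresh queries.

Descending to $j=1$, we find more than $m^k$ queries, including the output. Thus, by Lemma 6 and $m\ge2$, a deterministic algorithm using fewer than $m^k$ evaluations succeeds with probability at most

$$\sum_{j=1}^k8^{-m^{k-j+1}}\le\sum_{i\ge2}8^{-i}=\frac1{56}.$$

The same bound holds for a randomized algorithm after conditioning on its random choices. Hence, for some value of $\xi$, its success probability is below $1/2$. Lemma 4 completes the proof. □

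### 4.3. Consequences

Combining the two bounds determines the exponents of both $n$ and $\log(1/\varepsilon)$.

**Theorem 3.** *Let $\alpha>0$, suppose $1/(2\alpha)$ is not an integer, and put $k=\lceil1/(2\alpha)\rceil$. There are constants $c,C>0$, depending only on $\alpha$, such that for all $n\ge k$ and $0<\varepsilon\le(2n)^{-C}$,*

$$c\Big(\frac{n\ln(1/\varepsilon)}{\ln 2n}\Big)^k\le N_{\rm ran}(n,\varepsilon^\alpha,\varepsilon)\le N_{\rm det}(n,\varepsilon^\alpha,\varepsilon)\le C\big(n\ln(1/\varepsilon)\big)^k.$$

*In particular, for fixed $n\ge k$, both complexities are $\Theta(\log^k(1/\varepsilon))$.*

*Proof.* Since $2\alpha k>1$, condition (8) holds for small $\varepsilon$, and Theorem 1 gives the upper bound.

For the lower bound, put $\beta=1-2\alpha(k-1)>0$ and

$$\ell=\Big\lfloor\frac{\beta\ln(1/\varepsilon)}{12k\ln 32n}\Big\rfloor.$$

For large $C$, we have $\ell\ge2$ and $n^{5k}\le\varepsilon^{-\beta/2}$. Also, $(32d)^{6\ell k}\le\varepsilon^{-\beta/2}$. Hence, (9) holds. The result follows from Theorem 2, $d\ge n/(2k)$, and $\ln32n\le5\ln2n$. □

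Allowing $k$ to grow shows that polynomial solvability does not survive any fixed relaxation of the angle.

**Corollary 1.** *Fix $0<\eta<1$.*

*(i) For every $n$, we have $N_{\rm ran}(n,\eta,\varepsilon)\ge2^n$ at $\varepsilon=(2^{-60}\eta^2n^{-5})^n$.*

*(ii) For every integer $k\ge\max\{8,1/\eta\}$ and $\varepsilon=(32k)^{-24k}$, we have $N_{\rm ran}(k^2,\eta,\varepsilon)\ge\varepsilon^{-1/48}$. The dimension here is less than $\ln^2(1/\varepsilon)$.*

*Proof.* For (i), apply Theorem 2 with $k=n$, $d=1$, and $\ell=2$. For (ii), apply it with $n=k^2$, $d=k$, and $\ell=2$, and use $(2k)^k\ge(32k)^{k/2}$. □

**Remark 3.** The lower bounds do not depend on the solution being nonunique. Let $\eta\le1/2$, let $F$ be given by (16), and put $\mu=\varepsilon/6$ and

$$\hat F(x)=\tfrac12\big(F(3x)/3+\mu x\big).$$

Adding a positive multiple of $\Delta x$ to a vector does not increase its angle with $\Delta x$. So $\hat F$ satisfies Assumptions 2 and 3. By Lemma 1, it is a bi-Lipschitz homeomorphism whose zero $\hat x=J_\mu(0)/3$ lies in the unit ball. If $\|x-\hat x\|\le\mu$, then $\|F(3x)\|\le6\mu=\varepsilon$. Thus, Theorem 2 also bounds the cost of locating $\hat x$ to within $\varepsilon/6$.

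We finally return to the constrained problem (1). Here, there are no intermediate polynomial regimes in the worst case.

**Theorem 4.** *Let $0<\eta<1$ and $0<\varepsilon\le1/2$.*

*(i) Under Assumptions 1–3, a point $x\in\mathcal C$ with $\|F(x)\|\le\varepsilon$ can be found deterministically with at most*

$$36\,n\ln(1/\varepsilon)\,\max\{1,135\eta/\varepsilon\}^n$$

*evaluations.*

*(ii) For $n\ge2$ and $\mathcal C=\{x:x_n=0,\ \|x\|\le1\}$, every randomized algorithm that succeeds with probability at least $1/2$ under Assumptions 1–3 needs at least $\frac12(\eta/(4\varepsilon))^{n-1}-1$ evaluations.*

*Proof.* (i) Put $\rho=\min\{1,\varepsilon/(45\eta)\}$. Cover the unit ball by balls $B(c,\rho)$. One ball suffices if $\rho=1$, and $(3/\rho)^n$ suffice otherwise. For each of them, start from $B(c,2\rho)$ and proceed as follows at the center of gravity $x$.

- If $\|x-P_{\mathcal C}x\|>\varepsilon/2$, put $g=x-P_{\mathcal C}x$.
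- Otherwise, if $\|F(x)\|\le\varepsilon/2$, return $P_{\mathcal C}x$, which has residual at most $\varepsilon$.
- Otherwise, put $z=x-F(x)/2$ and $g=F(z)$.

If no point is returned, retain the half-space $\{v:g^T(v-x)\le0\}$.

Suppose $\bar x\in B(c,\rho)$. In the first case, $g^T(x-\bar x)\ge\varepsilon\|g\|/2$. In the third case, $\|g-F(x)\|\le\|F(x)\|/2$, so $g\ne0$ and its angle with $F(x)$ is at most $\pi/6$. Also, $\|z-\bar x\|\le\frac32\|x-\bar x\|\le\frac92\rho$. By (2),

$$g^T(x-\bar x)\ge\Big(\frac{\sqrt3}8\varepsilon-\frac92\eta\rho\Big)\|g\|\ge\frac\varepsilon{10}\|g\|.$$

Thus, every cut retains $B(\bar x,\varepsilon/45)$, which lies in the initial ball. By Lemma 3, a point is returned within $18\,n\ln(1/\varepsilon)$ passes. Allowing this many passes for each ball, with two evaluations per pass, proves (i).

(ii) Write $x=(x',x_n)$. The unit ball of $\mathbb R^{n-1}$ contains a set of $M\ge(\eta/(4\varepsilon))^{n-1}$ points with pairwise distances at least $4\varepsilon/\eta$. For $v$ in this set, define

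$$F_v(x)=2^{-1/2}\big(x_n-h_v(x')\big)e_n,\qquad h_v(x')=\min\{2\varepsilon,\eta\|x'-v\|\}.$$

This operator is 1-Lipschitz and vanishes at $(v,0)\in\mathcal C$. It is $\eta$-monotone because

$$\Delta F_v^T\Delta x\ge(\Delta F_v)_n\,\Delta h_v\ge-\eta\|\Delta F_v\|\,\|\Delta x\|.$$

Unless $\|x'-v\|<2\varepsilon/\eta$, its value is $2^{-1/2}(x_n-2\varepsilon)e_n$. This value is independent of $v$ and has norm greater than $\varepsilon$ on $\mathcal C$.

The $M$ exceptional regions are disjoint. For uniformly random $v$, an algorithm with $N$ evaluations and one output therefore succeeds with probability at most $(N+1)/M$. □

**Remark 4.** The constraint is harmless if $\|\Delta F\|\ge\mu\|\Delta x\|$ for a known $\mu>0$, as for the uniformly monotone operators of [2]. Suppose that $4(8\eta^2)^k\le\mu/2\le2^{-k}$ and that the unique zero lies in $B(c,R)$. Theorem 1, applied to $u\mapsto F(c+Ru)/R$ with accuracy $\mu/2$, locates it within $R/2$. Repeating this and projecting onto $\mathcal C$ solves (1) with at most

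$$2\big(100\,n\ln(2/\mu)\big)^k\lceil\log_2(1/\varepsilon)\rceil$$

evaluations.

## 5. Conclusions

In this paper, monotonicity was relaxed to an angle bound with defect $\eta$, and the resulting cost in function evaluations was studied. For unconstrained equations in the range of Theorem 3, the cost grows like the $k$-th power of $n\log(1/\varepsilon)$, where $k$ is the number of factors $\eta^2$ needed to reach $\varepsilon$. Nested cuts attain this cost, and no randomized algorithm improves on it by more than a factor $O((\log2n)^k)$. For fixed $\eta>0$, no bound polynomial in $n$ and $\log(1/\varepsilon)$ is possible. The lower bounds apply to every method based on values of $F$, whatever its search directions or storage.

Three questions are left open: whether the factor $(\log2n)^k$ can be removed, what the exact order is when $1/(2\alpha)$ is an integer, and what happens for $k>n$. The last includes the behavior as $\varepsilon\to0$ with both $n$ and $\eta$ fixed.
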